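# The Price of Soft and Hard Noise Bounds under Composition and Subsampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Budget Recycling Differential Privacy (BR-DP) keeps noise within an error bound $\theta$, except with a small probability $r$. We determine how far other noise distributions can improve on it when $T$ queries of sensitivity $\Delta$ are answered on Poisson subsamples. Let $K=\lceil\theta/\Delta\rceil$. For scalar queries, fixed $\theta/\Delta$, and fixed $\epsilon\le1$ and $\delta\le e^{-8}\epsilon$, the largest $(\epsilon,\delta)$-private sampling rate is
$$\Theta\Big(T^{-1/2}\,(r+1/T)^{1/(2^{K+1}-2)}\Big),\qquad 0\le r\le 1/4 .$$
Independent noise attains this rate, and no data-independent additive noise exceeds it, however it is correlated across releases. The exponent decays exponentially in $K$, whereas for BR-DP with a Gaussian or Laplacian kernel it decays at best polynomially. At the sampling rate usual for Gaussian noise of scale $\Delta$, with $\delta$ at least inverse polynomial in $T$, the least hard bound is $\Delta(\log_2\log T+O(1))$. Gaussian BR-DP needs $\Omega(\Delta\sqrt{\log T})$. Without subsampling, the least leakage per query of i.i.d. noise grows as the $K$-fold iterated logarithm of $1/r$, and we find the sharp constant.

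## 1. Introduction

Differential privacy (DP) protects individuals by adding noise, and an occasional large draw can make an answer useless. Truncating the noise prevents this, but outputs near the boundary may then reveal an individual. Jiang, Du, Sharma and Yan [1] proposed a compromise called BR-DP. A kernel draws noise, and a recycler discards an out-of-bound draw with probability $q$. They analyze composition, amplify privacy by subsampling, and optimize the sampling rate. Their future work includes tighter amplification under composition and applications to deep learning. A sequel [2] treats other error regions.

Several lines of research bear on the limits of this approach.

- For one release, staircase noise is optimal under pure DP [3]. Canonical noise maximizes the acceptance rate when $\theta$ is a multiple of $\Delta/2$ [4].
- For $T$ releases without subsampling, maximum error $O(\Delta\sqrt{T\log(1/\delta)}/\epsilon)$ is achievable [5, 6]. That bound grows with $T$, while BR-DP is aimed at bounds of a few sensitivities.
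- Noise for many compositions can be optimized numerically [7, 8]. So can bounded noise under approximate Rényi DP [9].
- The closest work is that of Bun, Dwork, Rothblum and Steinke [10]. Their sinh-normal noise has doubly exponential tails, and their privacy notion is amplified by subsampling. However, their amplification theorem needs a Rényi order that grows with the logarithm of the inverse sampling rate, and the noise stays close to Gaussian up to a distance proportional to that order.

Two questions remain. How much privacy must be paid for an error bound of only a few sensitivities when many answers are released? And how close does BR-DP come to that price? Our contributions are as follows.

1. Without subsampling, we find the optimal leakage rate of i.i.d. noise as $r\to0$. Each extra $\Delta$ of tolerance buys one more logarithm (Theorem 1).
2. With subsampling, we find the optimal sampling rate over all data-independent additive noise. For integer $\theta/\Delta$, large $T$ and $r$ at least about $\log(1/\delta)/T$, the result is tight up to absolute constants (Theorem 2). For fixed $\epsilon$ and $\theta/\Delta$ and any smaller $r$, it is tight up to a factor $O(\log(1/\delta))$ (Theorem 3).
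3. We show that no choice of scale or recycling rate lets Gaussian or Laplacian BR-DP reach these limits once $\theta/\Delta$ is large enough (Theorem 4).
4. At the Gaussian sampling rate, with $\delta\ge T^{-O(1)}$, we determine the least hard bound up to an additive $O(\Delta)$. For $d$-dimensional queries, such as sums of clipped gradients, $O(\Delta\log\log(dT))$ per coordinate suffices (Theorem 5).

All proofs are in the appendices.

## 2. Preliminaries of Differential Privacy

### 2.1 DP and Accounting Techniques

Two datasets are neighbors if they differ by adding or removing one record. A mechanism is $(\epsilon,\delta)$-DP if $\Pr(\mathcal M(X)\in E)\le e^\epsilon\Pr(\mathcal M(X')\in E)+\delta$ for all neighbors $X,X'$ and events $E$. Equivalently, the privacy loss $\Gamma$ satisfies $\mathbb E(1-e^{\epsilon-\Gamma})_+\le\delta$ for every ordered pair of neighbors. We normalize $\Delta=1$, and $\log$ is the natural logarithm.

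**Definition 1.** In round $t=1,\dots,T$, an analyst adaptively chooses a query $Q_t$ of sensitivity at most $1$. A secret batch $B_t$ contains each record independently with probability $p$. The server releases
$$Y_t=Q_t(B_t)+N_t .$$
The noise $N=(N_1,\dots,N_T)$ has a fixed joint law and is independent of the data, the batches and the analyst's coins. We call $N$ *private at rate $p$* if the transcript is $(\epsilon,\delta)$-DP for every analyst. Queries are real-valued unless stated otherwise.

Except in Theorems 1 and 4(a), we assume $0<\epsilon\le1$ and $0<\delta\le e^{-8}\epsilon$. We write
$$L=\log(\epsilon/\delta)\ge8,\qquad p_G=\epsilon/\sqrt{TL}.$$
The benchmark $p_G$ is the order of the sampling rate that the moments accountant [11] gives for Gaussian noise of constant scale.

### 2.2 Utility-privacy Tradeoff

**Definition 2.** The noise is *$(\theta,r)$-bounded* if $\Pr(|N_t|>\theta)\le r$ for every $t$. Let $p^*$ be the supremum of the rates $p\le1$ at which some $(\theta,r)$-bounded noise is private.

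Thus $1-r$ is the acceptance rate of [1], and $r=0$ is a hard bound. Throughout,
$$K=\lceil\theta\rceil,\qquad a=\theta-K+1\in(0,1].$$

*BR-DP noise* is i.i.d. Its density is proportional to $e^{-|x/b|^\nu}$ on $[-\theta,\theta]$ and to $(1-q)e^{-|x/b|^\nu}$ elsewhere. Here $b>0$ and $q\in[0,1]$. The Gaussian kernel has $\nu=2$ and the Laplacian kernel has $\nu=1$.

## 3. Graded Recycling

### 3.1 Mechanism Overview

Let layer $0$ be $[-a,a]$, and let layer $j\ge1$ be $\{a+j-1<|x|\le a+j\}$. A draw is out of bounds exactly when its layer is at least $K$. A *staircase* with positive levels $h_0\ge h_1\ge\cdots$ has density $h_j/Z$ on layer $j$, where $Z=2ah_0+2\sum_{j\ge1}h_j$.

BR-DP changes its recycling rate once, at the error boundary. A *graded recycler* changes it from layer to layer. It has parameters $J\ge1$ and $\tau\in(0,1]$, and we put $\beta=\tau^{1/(2^J-1)}$.

**Kernel phase.** Draw from the staircase with levels $4^{-j}$.

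**Recycling phase.** Release a draw from layer $j$ with probability $\beta^{2^{\min(j,J)}-1}$. Otherwise draw again.

The released noise is the staircase with *graded levels*
$$t_j=4^{-j}\beta^{2^{\min(j,J)}-1}.\tag{1}$$
The staircase form comes from [3], and the idea of doubly exponential decay from [10].

### 3.2 Noisy Distribution

For a positive density $f$ and a shift $v$, write $\varphi_v(x)=f(x-v)/f(x)$.

**Proposition 1.** *For any staircase and any $|v|\le1$, we have $|\varphi_v-1|\le D$ and $\mathbb E_f(\varphi_v-1)^2\le V$, where*
$$D=\sup_{j\ge1}\frac{h_{j-1}}{h_j},\qquad V=\frac4Z\sum_{j\ge1}\frac{(h_{j-1}-h_j)^2}{h_j}.$$
*The graded levels satisfy*
$$\sum_{j\ge J}t_j\le\frac\tau3,\qquad \sup_j\frac{t_{j-1}}{t_j}\le\frac4{\sqrt{\beta\tau}},\qquad \sum_{j\ge1}\frac{(t_{j-1}-t_j)^2}{t_j}\le\frac7\beta .$$

## 4. Privacy Leakage Analysis

### 4.1 Leakage Accounting

The next bound is a moments-accountant argument [11]. It uses the known principle that subsampled leakage is governed by the second moment of the likelihood ratio [12].

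**Proposition 2.** *Let the $N_t$ be i.i.d. with density $f$. Suppose that $|\varphi_v-1|\le D$ and $\mathbb E_f(\varphi_v-1)^2\le V$ for all shifts of norm at most $1$. If*
$$p\le\min\Big\{\frac{p_G}{2\sqrt V},\ \frac{\epsilon}{8LD}\Big\},$$
*then the transcript is $(\epsilon,\delta/40)$-DP. It remains $(\epsilon,\delta)$-DP after any change that moves each transcript law by at most $\delta/4$ in total variation.*

### 4.2 A Constraint on Every Private Noise

Let $n(x)=\#\{t:|N_t|>x\}$. Privacy forces these counts to decay slowly in $x$, even when the noise is correlated. The proof combines random-sign queries, in the spirit of fingerprinting [13], with the group-privacy step of Steinke and Ullman [14].

**Proposition 3.** *Let $N$ be private at rate $p$. Take an integer $1\le g\le L/(2\epsilon)$, and put $\alpha=1-(1-p)^g$ and $z_j=\sqrt{2(L+j)}$. Fix $y,x_1,\dots,x_J>0$. With probability at least $0.9$, the following inequalities all hold:*
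$$n(x_j-1)\le n(x_j)+\frac{16z_j}{\alpha}\Big(\sqrt{n(x_j)}+2z_j\Big)\qquad(1\le j\le J),\tag{2}$$
$$\alpha\,(T-n(y))\le16z_0(y+1)\big(\sqrt T/2+z_0\big).\tag{3}$$
*Moreover, if $pT\ge100\delta$, then $n(0)\ge3T/4$ with probability at least $0.9$.*

Intuitively, a layer that holds $n$ draws can hide only about $\sqrt n$ arrivals from the layer inside it. Taking a square root once per layer produces the exponents $2^{-K}$ below.

## 5. Composition without Subsampling

Take $p=1$ and fix $\delta\in(0,1)$. For i.i.d. noise with a given law, let $\epsilon_T$ be the least $\epsilon$ for which $T$ releases are $(\epsilon,\delta)$-DP. The *leakage rate* of the law is $\limsup_T\epsilon_T/T$. Let $\log^{(K)}$ denote the $K$-fold iterated logarithm.

**Theorem 1.** *Fix $\theta>0$. As $r\to0$, the infimum of the leakage rate over $(\theta,r)$-bounded i.i.d. noise is*
$$\begin{cases}(1+o(1))\log^{(K)}(1/r),&a\le1/2,\\[2pt] (\tfrac12+o(1))\log^{(K)}(1/r),&a>1/2.\end{cases}$$

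The leakage here grows linearly in $T$. We next use subsampling to keep the total budget below $1$.

## 6. Composition with Subsampling

### 6.1 Optimal Sampling Rate

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Suppose $L/T\le r\le1/4$ and $T\ge CK^2L$. Put $\ell=\log_2\log_2(1/r)$ and*
$$\Psi=r^{1/(2^{K+1}-2)}+(K-\ell)_+ .$$
*Then $c\,a\,\Psi p_G\le p^*\le C\,\Psi p_G$. The lower estimate is attained by i.i.d. noise.*

For integer $\theta$ we have $a=1$, so the estimates match in every parameter. The first $\ell$ sensitivities of tolerance pay for the small rejection probability. Each further sensitivity adds about $p_G$ to the sampling rate.

### 6.2 Hard Bounds

**Theorem 3.** *Let $T\ge1$, $0\le r\le1/4$ and $m=rT+\delta$. Put*
$$\Pi=\min_{0\le i\le K}\Big(\frac{m}{T^{2^i}}\Big)^{1/e_i},\qquad e_i=2^{i+1}-2+K-i .$$
*Then $c\,\Pi/L\le p^*\le C\,\Pi$, where $c,C>0$ depend only on $\epsilon$ and $\theta$. The lower estimate is attained by i.i.d. noise.*

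For fixed $\delta$, the term $i=K$ is minimal up to a constant (Appendix E). This gives the formula in the abstract. The table lists the resulting orders for fixed $\epsilon$ and $\theta$.

| | $K=1$ | $K=2$ | $K=3$ | $K=4$ |
|---|---|---|---|---|
| $p^*/p_G$ for $r\ge L/T$ | $r^{1/2}$ | $r^{1/6}$ | $r^{1/14}$ | $r^{1/30}$ |
| $p^*$ for $r=0$, fixed $\delta$ | $T^{-1}$ | $T^{-2/3}$ | $T^{-4/7}$ | $T^{-8/15}$ |
| $p^*$ for $r=0$, $\delta=1/T$, up to a factor $\log T$ | $T^{-2}$ | $T^{-1}$ | $T^{-3/4}$ | $T^{-5/8}$ |

### 6.3 Comparison with BR-DP

**Theorem 4.** *Let $\theta\ge1$. Consider $(\theta,r)$-bounded BR-DP noise with any $b$ and $q$, and with $\nu\in\{1,2\}$.*

*(a) For fixed $\theta$ and $r\to0$, its leakage rate is $\Omega(\log\log(1/r))$.*

*(b) Assume the hypotheses of Theorem 2 and $\log_2(1/r)\ge16\theta^\nu$. If the noise is private at rate $p$, then $p\le C\,p_G\,r^{1/(4\theta^\nu-2)}$ for an absolute constant $C$.*

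So $2^{K+1}-2$ in the optimal exponent is replaced by at most $4\theta^2-2$ for the Gaussian kernel, and by at most $4\theta-2$ for the Laplacian kernel.

**Remark 1.** Theorem 4 concerns the true leakage of the BR-DP density. The accounting formula of [1] can underestimate that leakage. With $q=1$ and $b\to\infty$, its weight $W$ and the kernel's privacy profile both vanish, so the formula gives $\delta\to0$. The noise, however, tends to the uniform law on $[-\theta,\theta]$, for which $\delta\ge\min\{1,1/(2\theta)\}$.

### 6.4 The Least Error Bound

**Theorem 5.** *Fix $\epsilon\in(0,1]$ and $\sigma,\gamma>0$. Let $p=\sigma p_G$ and $T^{-\gamma}\le\delta\le e^{-8}\epsilon$. The following hold for large $T$, with constants depending only on $\epsilon,\sigma,\gamma$.*

*(a) The infimum of the $\theta$ for which some $(\theta,0)$-bounded noise is private at rate $p$ is $\log_2\log T+O(1)$.*

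*(b) BR-DP needs $\theta=\Omega(\sqrt{\log T})$ with a Gaussian kernel and $\theta=\Omega(\log T)$ with a Laplacian kernel, even if $r=L/T$ is allowed.*

*(c) For queries in $\mathbb R^d$ with $\ell_2$ sensitivity $1$, there is noise private at rate $p$ whose coordinates are i.i.d., centered, of variance $O(1)$, and always at most $O(\log\log(dT))$ in magnitude.*

Applying (a) to one coordinate shows that (c) is optimal up to a constant factor when $d\le T^{O(1)}$.

## 7. Limitations and Future Works

Our error bounds apply to the injected noise. Sampling error, which [1] also models, comes on top of them. The impossibility results cover data-independent additive noise, and Theorem 1 covers only i.i.d. noise. Mechanisms that inspect individual records may do better.

Theorem 3 leaves a factor $L$ open. We have not optimized constants, and we claim no numerical gain at small $T$. Sharp constants in Theorem 2 would be the natural next step.

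## 8. Conclusion

Under subsampled composition, each extra sensitivity of tolerance roughly takes the square root of the penalty for bounding the noise. A recycler with one rate per layer achieves this, and correlating the noise cannot improve the exponent. At the Gaussian sampling rate, the least hard bound is exponentially smaller than the bound that Gaussian or Laplacian BR-DP requires.

## Appendix A. Proofs of Propositions 1 and 2

**Proposition 1.** A shift of size at most $1$ changes the layer by at most one, which gives the bound $D$. The set of $x$ for which $x$ and $x-v$ lie in layers $j-1$ and $j$, in either order, has measure at most $4$. On that set,
$$\frac{(f(x-v)-f(x))^2}{f(x)}\le\frac{(h_{j-1}-h_j)^2}{Zh_j}.$$
Summing over $j$ gives the bound $V$.

For $j\ge J$ we have $t_j=4^{-j}\tau$, so these levels sum to at most $\tau/3$. Every ratio $t_{j-1}/t_j$ is at most $4\beta^{-2^{J-1}}=4/\sqrt{\beta\tau}$. For $j\le J$ we have $t_{j-1}^2/t_j=4^{2-j}/\beta$, so those terms of the last sum contribute at most $16/(3\beta)$. The remaining terms contribute $9\sum_{j>J}t_j\le3/4$. ∎

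**Proposition 2.** Put $\lambda=2L/\epsilon\ge16$. Fix the history and the sampling of the records common to both datasets. The two laws of the next output are then $P$ and $(1+u)P$, where, after translation, $u=p(\varphi_v-1)$. We have
$$\mathbb E_Pu=0,\qquad \mathbb E_Pu^2\le p^2V,\qquad |u|\le1/(4\lambda).$$
On this range, $(1+u)^{\lambda+1}$ and $(1+u)^{-\lambda}$ have second derivatives at most $2\lambda^2$. So both have $P$-expectation at most $1+\lambda^2p^2V$.

These expectations are the moments of order $\lambda$ of the likelihood ratio in the two directions. They are jointly convex in the pair of laws, so the bound survives averaging over the sampling of the common records. Multiplying over rounds gives $\mathbb Ee^{\lambda\Gamma}\le e^{T\lambda^2p^2V}\le e^L$ in both directions.

Since $(1-e^{-x})_+\le x_+\le e^{\lambda x}/(e\lambda)$,
$$\mathbb E(1-e^{\epsilon-\Gamma})_+\le\frac{e^{L-\lambda\epsilon}}{e\lambda}=\frac{\delta}{2eL}\le\frac\delta{40}.$$
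The last claim follows from $\delta/40+(1+e)\delta/4<\delta$. ∎

## Appendix B. Proof of Proposition 3

**The tests.** Define
$$\psi_0(u)=\tfrac12\max\{-1,\min\{1,u/(y+1)\}\},\qquad \psi_j(u)=\tfrac12\operatorname{sign}(u)\mathbf 1\{|u|>x_j\}\quad(j\ge1).$$
Each is nondecreasing with values in $[-\frac12,\frac12]$. Let $\|\psi(N)\|$ be the Euclidean norm of $(\psi(N_t))_t$. Call $N$ *bad* if, for some $j$,
$$\alpha\sum_t[\psi_j(N_t+1)-\psi_j(N_t-1)]\ge16z_j(\|\psi_j(N)\|+z_j).\tag{4}$$

For $j\ge1$, the sum is at least $(n(x_j-1)-n(x_j))/2$ and the norm equals $\sqrt{n(x_j)}/2$. For $j=0$, the sum is at least $(T-n(y))/(y+1)$ and the norm is at most $\sqrt T/2$. Hence (2) and (3) hold unless $N$ is bad.

Use the queries $Q_t(B)=v_t|B|$, with independent uniform signs $v_t$. Let $E$ be the event that
$$\sum_tv_t\psi_j(Y_t)>z_j\|\psi_j(Y)\|\quad\text{for some }j.$$

**Privacy makes $E$ unlikely.** On the empty dataset, $Y=N$ is independent of the signs. Hoeffding's inequality, applied conditionally on $N$, gives $\Pr_0(E)\le\sum_je^{-z_j^2/2}\le1.6e^{-L}$. Now take a dataset of $g$ records. Applying group privacy for each fixed $v$ and averaging gives
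$$\Pr\nolimits_g(E)\le e^{g\epsilon}\big(\Pr\nolimits_0(E)+\delta/\epsilon\big)\le2.6e^{-L/2}<0.05 .$$

**Bad noise makes $E$ likely.** On the dataset of $g$ records, condition on an $N$ that satisfies (4) for $\psi=\psi_j$ and $z=z_j$. Since $\psi$ is monotone,
$$\sum_tv_t\psi(Y_t)=\sum_tv_t\psi(N_t)+A,\qquad A=\sum_t|\psi(Y_t)-\psi(N_t)|.$$
The terms of $A$ are independent and lie in $[0,1]$. A batch is nonempty with probability $\alpha$, so (4) gives $\mathbb EA\ge8z(\|\psi(N)\|+z)\ge32$.

By Chebyshev's inequality, with probability at least $1/2$ we have both
$$A\ge4z(\|\psi(N)\|+z)\qquad\text{and}\qquad\sum_tv_t\psi(N_t)\ge-2\|\psi(N)\|.$$
In that case $A/2\ge z\sqrt A$ and $A/2>(z+2)\|\psi(N)\|$. Therefore
$$\sum_tv_t\psi(Y_t)>z\big(\|\psi(N)\|+\sqrt A\big)\ge z\|\psi(Y)\|,$$
and $E$ occurs. It follows that $\Pr(N\text{ is bad})\le2\Pr_g(E)<0.1$.

**Zeros.** Choose $u\in(0,1)$ that is not an atom of any $N_t$, and use the queries $u|B|$. The event that some $Y_t$ equals $u$ has probability $0$ on the empty dataset. So it has probability at most $\delta$ on a single record.

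We use here, and again below, the inequality
$$1-(1-p)^k\ge\tfrac12\min\{kp,1\}.\tag{5}$$
It gives $\Pr(n(0)<3T/4)\le2\delta/\min\{pT/4,1\}<0.1$. ∎

## Appendix C. Proof of Theorem 1

Let $P_v$ be the noise law shifted by $v$, and put $k=\sup_{|v|\le1}\mathrm{KL}(P_v\|P_0)$. By the law of large numbers, the leakage rate is at least $k$. If the log-likelihood ratios are uniformly bounded, Azuma's inequality shows that it equals $k$. This reduction is standard; see [7]. Write $\lambda_j=\log^{(j)}(1/r)$.

**Impossibility.** We may assume $k\le\lambda_K$. Then the noise has no atom, since an atom at $x$ would force an atom at every $x+v$. Put $R(x)=\Pr(N_1>x)$. Data processing for the event $(x,\infty)$ gives
$$R(x-1)\log(1/R(x))\le k+1.\tag{6}$$
Thus $\log(1/R(x-1))\ge\log\log(1/R(x))-\log(k+1)$.

Start from $R(\theta)\le r$ and apply this $K-1$ times. Since $\log(k+1)=o(\lambda_K)$, we get $\log(1/R(a))\ge(1-o(1))\lambda_K$. One more use of (6) gives
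$$k+1\ge(1-o(1))\lambda_KR(a-1).$$
The same holds for the reflected noise. As $a-1\le0$, one of the two has $R(a-1)\ge1/2$. If $a\le1/2$, then $R(a-1)\ge\Pr(N_1>-a)=1-o(1)$.

**Construction.** Take the staircase with
$$h_0=1,\qquad h_j=1/\lambda_{K-j}\quad(1\le j<K),\qquad h_j=2^{K-j}r/\lambda_1\quad(j\ge K).$$
For small $r$ it is $(\theta,r)$-bounded, and its log-likelihood ratios are bounded.

Consider $\mathrm{KL}(P_v\|P_0)=\mathbb E\log(f(N_1)/f(N_1+v))$. A layer $j\ge1$ contributes at most $O(h_j\log(h_j/h_{j+1}))$, and these terms sum to $O(1)$. Layer $0$ contributes at most $\log(1/h_1)=(1+o(1))\lambda_K$.

If $a>1/2$, lower the height on $\{|x|<1-a\}$ from $1$ to $1/\lambda_K$, which is still at least $h_1$. Each of the two intervals $\pm[1-a,a]$ now has mass $1/2-o(1)$. Any shift $|v|\le1$ keeps one of them inside layer $0$, and that interval contributes at most $\log\lambda_K$. The rest of layer $0$ contributes at most $(1/2+o(1))\lambda_K$. The other estimates are unchanged. ∎

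## Appendix D. Proof of Theorem 2

Write $\Psi_1=r^{1/(2^{K+1}-2)}$. Note that $\ell\ge1$, $\Psi\le K$, and $\Psi_1\ge\sqrt r\ge\sqrt{L/T}$.

**Construction for narrow bounds.** Use the graded levels with $J=K$ and $\tau=ar$. Then $Z\ge2a$ and $a\beta\ge a^2\Psi_1^2$. By Proposition 1, the rejection probability is at most $r/3$, and
$$V\le\frac{14}{a^2\Psi_1^2},\qquad D\le\frac4{a\Psi_1\sqrt r}\le\frac{4\sqrt{T/L}}{a\Psi_1}.$$
Proposition 2 allows $p=a\Psi_1p_G/32$.

**Construction for wide bounds.** Put $J=\lceil\ell\rceil$, and suppose $k=K-J\ge1$. Take $\tau=\min\{1,k^2r\}$ and
$$h_j=(k+1-j)^2\quad(0\le j\le k),\qquad h_{k+j}=t_j\quad(j\ge0).$$
Then $Z\ge2k^3/3$ and $\beta\ge r^{2^{1-J}}\ge1/4$. The rejection probability is at most $\tau/k^3\le r$.

Each of the first $k$ steps has ratio at most $4$ and satisfies $(h_{j-1}-h_j)^2/h_j\le9$. Using $k\le\sqrt{T/L}$, we obtain
$$V\le\frac{6(9k+28)}{k^3}\le\frac{222}{k^2},\qquad D\le\frac8{\sqrt\tau}\le\frac{8\sqrt{T/L}}k .$$
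Proposition 2 allows $p=kp_G/64$.

If $k\ge1$, then $\Psi\le3k$. If $k\le0$, then $\Psi\le3\Psi_1$, because $(K-\ell)_+<1$ and $K>\ell$ forces $\Psi_1\ge1/2$. In both cases $p^*\ge a\Psi p_G/192$.

**Impossibility.** Let a $(\theta,r)$-bounded $N$ be private at rate $p$. We may assume $pT\ge100\delta$, since otherwise $p<\epsilon/T\le\Psi_1p_G$. In Proposition 3 take $g=\lfloor L/(2\epsilon)\rfloor\ge L/(4\epsilon)$. Put
$$s=\alpha\sqrt{T/L},\qquad M=1+160/s .$$
By (5), $\alpha<1/2$ implies $gp<1$, and then
$$p\le2\alpha/g\le8s\,p_G.\tag{7}$$
So it suffices to prove $s=O(\Psi)$, because $T\ge CK^2L$ then gives $\alpha<1/2$.

Choose $0\le J\le K$. For $0\le j\le J$, set $x_j=\theta-J+j$ and $w_j=\max\{n(x_j)/T,r\}$. By Markov's inequality, $w_J\le2r$ with probability at least $1/2$. Hence some realization of $N$ satisfies this bound together with all conclusions of Proposition 3. Fix such a realization.

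For $j\ge1$ we have $z_j\le2\sqrt{jL}$. Together with $L/T\le r$, inequality (2) gives
$$w_{j-1}\le w_j+\frac{160j}{s}\sqrt{w_j}\le jM\sqrt{w_j}.\tag{8}$$
Iterate this, using $\prod_jj^{2^{1-j}}\le4$, to get
$$w_0\le4M^{2-2^{1-J}}(2r)^{2^{-J}}.\tag{9}$$

*Case 1: $\Psi_1\le1/16$.* Take $J=K$. Then $x_0\le0$, so $w_0\ge3/4$. Inequality (9) gives $M\ge1/(8\Psi_1)\ge2$. Therefore $s\le320/M\le2560\Psi_1$.

*Case 2: $\Psi_1>1/16$.* We may assume $s\ge160$, so that $M\le2$. Take $J=\max\{0,\min\{K-1,\lfloor\ell\rfloor-3\}\}$ and $y=x_0>0$.

If $J=0$, then $w_0\le2r\le1/2$. If $J\ge1$, then $r^{2^{-J}}\le2^{-8}$, and (9) again gives $w_0\le1/2$. Now (3) and $L\le T/4$ give
$$s\le56(y+1)\le56\big(5+(K-\ell)_+\big)=O(\Psi).\qquad∎$$

## Appendix E. Proof of Theorem 3

**A recursion for $\Pi$.** For $0<x\le1$, put $G_x(y)=\min\{y,\sqrt y\}/x$. Its $K$-fold iterate $G_x^K$ is the minimum over all length-$K$ compositions of the increasing maps $y/x$ and $\sqrt y/x$.

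Applying the linear map before the square root gives $\sqrt y/x^{3/2}$. The opposite order gives the larger value $\sqrt y/x^2$. So the linear steps may be taken first, and
$$G_x^K(m)=\min_{0\le i\le K}(mx^{-e_i})^{2^{-i}}.$$
Thus $G_x^K(m)\ge T$ if and only if $x\le\Pi$, with equality at $x=\Pi$.

We have $\Pi<1$ because $m<T$. Also $\Pi\ge\delta/T$, because for $x=\delta/T$ every iterate is at least $T$.

Finally, $\sqrt{\delta y}/x\le G_x(y)\le\sqrt y/x$ for $y\ge\delta$, and all iterates of $m$ are at least $\delta$. Hence $\Pi$ is within a factor $\sqrt\delta$ of its term $i=K$, as claimed after the theorem.

**Construction.** Let $x=\Pi$, $m_K=m$ and $m_{j-1}=G_x(m_j)$, so that $m_0=T$. An orbit of an increasing map is monotone, so $m_0\ge\dots\ge m_K$. With $\kappa=a/16$, take the levels
$$h_0=1,\qquad h_j=\kappa m_j/T\quad(1\le j\le K),\qquad h_j=2^{K-j}h_K\quad(j>K).$$
Then $D\le1/(\kappa x)$, and $h_{j-1}^2/h_j\le1/(\kappa Tx^2)$ for $j\le K$. The terms with $j>K$ in the sum defining $V$ add up to $h_K\le h_{K-1}^2/h_K$. Hence $V=O(1/(Tx^2))$, and Proposition 2 allows $p=c\Pi/L$.

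The rejection probability is at most $m/(8T)$. If $rT\ge\delta$, this is at most $r$. Otherwise it is at most $\delta/(4T)$. In that case replace each out-of-bound draw by $0$ and use the last part of Proposition 2.

**Impossibility.** Let a $(\theta,r)$-bounded $N$ be private at rate $p$. Since $\Pi\ge\delta/T$, we may assume $pT\ge100\delta$. Put $x_j=\theta-K+j$ and $n_j=n(x_j)$ for $0\le j\le K$. By Proposition 3, $n_0\ge3T/4$ with probability at least $0.9$.

*Square-root steps.* The noise is also $(\epsilon,e^{-8}\epsilon)$-private. So (2) and (3) apply with $L=8$ and $g=1$.

With probability at least $1/2$ we have $n(\theta)\le T/2$. Inequality (3) with $y=\theta$ therefore gives $p=O(T^{-1/2})$. Hence $n_j\le\sqrt{Tn_j}=O(\sqrt{n_j}/p)$. By (2), with probability at least $0.9$,
$$n_{j-1}\le C_1(\sqrt{n_j}+1)/p\qquad(1\le j\le K),\tag{10}$$
where $C_1$ depends only on $\theta$.

*Linear steps.* Use the random-sign queries of Appendix B, and consider the event that some $|Y_t|$ exceeds $x_j$. On the empty dataset its probability is $\Pr(n_j\ge1)$. On a single record, given $N$, each round with $|N_t|>x_{j-1}$ independently causes the event with probability at least $p/2$. Privacy and (5) give
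$$\frac p4\,\mathbb E\min\{n_{j-1},1/p\}\le e\Pr(n_j\ge1)+\delta .$$
Since $\mathbb En_K\le m$ and $\delta\le m$, downward induction yields
$$\mathbb E\min\{n_j,1/p\}\le b_j:=m(15/p)^{K-j}.\tag{11}$$

*Combining the steps.* Put $x=p/\max\{15,2C_1\}$. Redefine $m_K=64m$ and $m_{j-1}=G_x(m_j)$. Let $i$ be the largest index with $m_i\ge1$, or $i=0$ if there is none. All steps down to index $i$ are linear, so $m_j\ge64b_j$ for $j\ge i$.

We claim that $n_i\le m_i$ with probability at least $1/2$. For $i=K$ this is Markov's inequality. For $i<K$, we have $b_i\le15m_{i+1}/(64p)<1/(4p)$, so (11) gives $\Pr(n_i>2b_i)\le1/2$.

Hence some realization satisfies $n_i\le m_i$, (10) and $n_0\ge3T/4$. For $1\le j\le i$ we have $m_j\ge1$. So by (10), $n_j\le m_j$ implies $n_{j-1}\le m_{j-1}$. Therefore
$$3T/4\le G_x^K(64m)\le64\,G_x^K(m).$$
It follows that $G_{x/86}^K(m)\ge86\,G_x^K(m)\ge T$. Thus $x\le86\Pi$, and $p=O(\Pi)$. ∎

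## Appendix F. Proof of Theorem 4

Let $f$ be the BR-DP density, $F(x)=\Pr(|N_1|>x)$ and $\xi=e^{-b^{-\nu}}$. We use three facts.

- For $x\ge0$, $f(x+1)\le\xi f(x)$.
- For $0\le x\le1$, $f(x+\theta-1)\ge\xi^{\theta^\nu-1}f(x)$.
- Since $f$ is nonincreasing in $|x|$, $\Pr(|N_1|\le1)\ge(1-r)/\theta$.

For $r\le1/4$, these give
$$F(1)\le\xi,\qquad F(\theta-1)\ge\frac3{4\theta}\,\xi^{\theta^\nu-1}.\tag{12}$$

**(a)** Let $k$ be as in Appendix C. Inequality (6) at $x=1$ gives $\xi\ge e^{-2(k+1)}$. At $x=\theta$, together with (12), it gives
$$(k+1)\,e^{2(k+1)\theta^\nu}\ge\frac3{8\theta}\log(1/r).$$
Hence $k=\Omega(\log\log(1/r))$.

**(b)** Let $s$ and $M$ be as in Appendix D. We claim that, for $x\ge1$,
$$F(x-1)\le4M\sqrt{\max\{F(x),r\}}.\tag{13}$$
If $TF(x-1)<8$, this follows from $8/T\le r$. Otherwise, consider three events.

- By Chebyshev's inequality, $n(x-1)\ge TF(x-1)/2$ with probability at least $1/2$.
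- By Markov's inequality, $n(x)\le4TF(x)$ with probability at least $3/4$.
- Inequality (8) holds for the single threshold $x_1=x$ with probability at least $0.9$.

Some realization satisfies all three, and this proves (13).

At $x=1$, (13) gives $\max\{\xi,r\}\ge(4M)^{-2}$. If $r\ge(4M)^{-2}$, then $M\ge r^{-1/2}/4$. Otherwise $\xi\ge(4M)^{-2}$, and (12) with (13) at $x=\theta$ gives
$$(4M)^{2\theta^\nu-1}\ge\frac{3}{4\theta\sqrt r}.$$
Since $4\theta/3\le2^{2\theta-1}$, both cases yield $M\ge\frac18r^{-1/(4\theta^\nu-2)}\ge2$. Thus $s\le2560\,r^{1/(4\theta^\nu-2)}$, and (7) completes the proof. ∎

## Appendix G. Proof of Theorem 5

Put $r=L/T$. Since $L\le\gamma\log T$, we have $\log(1/r)\sim\log T$ and $\ell=\log_2\log T+O(1)$.

**(a), impossibility.** Hard-bounded noise is also $(\theta,r)$-bounded. If $K\le\ell$, Theorem 2 gives $\sigma\le C\Psi\le C\,2^{-2^{\ell-K-1}}$. Hence $K\ge\ell-O(1)$.

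**(a), construction.** Use the wide construction of Appendix D with $a=1$, $k=\lceil64\sigma\rceil$ and $K=k+\lceil\ell\rceil$. For large $T$ we have $\tau=k^2r$, and $R:=\tau^{-1/2}\ge T^{1/3}$.

Beyond layer $K$, let the levels decay by the ratio $R$ instead of $4$. The bound on $D$ is unchanged. These layers contribute at most $2Rh_K\le1/2$ to the sum defining $V$, in place of the $3/4$ allowed in Appendix A. So the bound on $V$ is also unchanged.

With $i=\lceil3\gamma\rceil+6$, the layers from $K+i$ onward have total mass at most $R^{-i}\le\delta/(4T)$. Replace draws from those layers by $0$. By Proposition 2 the noise is private at rate $p$, and it is bounded by $K+i=\ell+O(1)$.

**(b)** The impossibility argument in (a) excludes $\theta<1$. If $16\theta^\nu\le\log_2(1/r)$, Theorem 4(b) gives $\sigma\le Cr^{1/(4\theta^\nu-2)}$. So $\theta^\nu=\Omega(\log T)$ whether or not that condition holds.

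**(c)** Give each coordinate a density proportional to $\exp(-\cosh(x/b))$, a relative of the sinh-normal law of [10]. For $\omega\ge2$ and $\omega|u|\le1/2$, expanding in $e^{y}$ and $e^{-y}$ gives
$$\omega\cosh(y-u)-(\omega-1)\cosh y=A\cosh(y-y_0)$$
for some $y_0$, where
$$1\ge A^2=1-2\omega(\omega-1)(\cosh u-1)\ge1-2\omega^2u^2 .$$
The function $A\mapsto\log\int e^{-A\cosh y}\,dy$ is Lipschitz on $[1/2,1]$. Multiplying over coordinates, we obtain, for $b\ge2\omega$ and $\|v\|_2\le1$,
$$\mathbb E\varphi_v^\omega\le\exp(C\omega^2/b^2),$$
where $C$ is absolute.

Take $\omega=3\gamma+7$. Choose a constant $b$ so large that $\mathbb E\varphi_v^\omega\le2$ and $\mathbb E\varphi_v^2-1\le1/(4\sigma^2)$. Put $D=T^{1/3}$ and
$$\eta=\mathbb E(\varphi_v-D)_+\le2D^{1-\omega}=2T^{-\gamma-2},\qquad \tilde\varphi_v=\min\{\varphi_v,D\}+\eta .$$
Then $\mathbb E\tilde\varphi_v=1$, $|\tilde\varphi_v-1|\le D$ and $\operatorname{Var}\tilde\varphi_v\le1/(4\sigma^2)$.

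Fix two neighboring datasets. In the process for the larger one, replace $\varphi_v$ by $\tilde\varphi_v$ in every round. This moves the transcript law by at most $2\delta/T$ in total variation. For large $T$ we have $p\le\epsilon/(8LD)$, so the proof of Proposition 2 applies to the modified pair.

A coordinate exceeds $\theta$ in magnitude with probability $O(\exp(-e^{\theta/b}/4))$. This is at most $\delta/(8dT)$ for $\theta=b(\log\log(dT)+O(1))$. Replace such coordinates by $0$, which keeps them i.i.d. and centered with variance $O(1)$. Each transcript law has now moved by at most $2\delta/T+\delta/8\le\delta/4$, so the last part of Proposition 2 gives $(\epsilon,\delta)$-DP. ∎
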